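\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}

\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\IH}{\mathrm{IH}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\e}{\varepsilon}

\title{A short proof of the deficiency bounds for the\\ multivariate inverse hypergeometric distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multivariate inverse hypergeometric (MIH) distribution describes the counts in $d$ categories when a population of size $N$ is sampled without replacement up to the $n$-th `failure'. Ouimet bounded the deficiencies between the MIH experiment and a multivariate normal experiment by $C_b\,d/\sqrt{n}$, for category proportions at least $b$ and $N\geq n^3/d$. That proof passes through the negative multinomial distribution and rests on two local expansions and two tail estimates. This note gives a direct proof which uses one exact integration by parts formula in dimension one and moments of order at most two. The resulting bound is non-asymptotic, holds with $C_b=10/b$, and needs only the weaker condition $N\geq n^{3/2}$.

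\medskip\noindent
\emph{Keywords:} comparison of experiments, deficiency, Hellinger distance, multivariate inverse hypergeometric distribution, Stein's method, total variation.

\noindent
\emph{2020 MSC:} Primary 62B15, 62E17; Secondary 60F05, 62H10.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider $N$ objects, of which $Np_i$ belong to category $i\in\{1,\dots,d\}$ and the remaining $Nq$ are called `failures'. Arrange them in a uniformly random order, and let $K_i$ be the number of objects of category $i$ that precede the $n$-th failure. The law of $\bb{K}=(K_1,\dots,K_d)$ is the multivariate inverse hypergeometric (MIH) distribution. Its counterpart for sampling with replacement is the negative multinomial (NM) distribution, a common model for overdispersed counts; applications are surveyed in \cite{Ouimet}.

The main result of Ouimet \cite[Proposition~3]{Ouimet} states that the MIH experiment and the normal experiment with the NM mean and covariances have deficiencies at most $C_b\,d/\sqrt{n}$ when $N\geq n^3/d$. The proof first compares MIH with NM, using Stirling's formula, a truncation and a concentration inequality. It then invokes the comparison of NM with the normal distribution by Genest and Ouimet \cite{GenestOuimet}, which requires a second Stirling expansion, a second truncation and moments up to order four. General total variation bounds for discretized normal approximation are given by Fang \cite{Fang} in dimension one and by Barbour, Luczak and Xia \cite{BLX} in higher dimensions, where they carry an extra factor $\log n$.

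The proof given here goes from MIH to normal directly, one coordinate at a time. Given the earlier coordinates, each $K_j$ is univariate inverse hypergeometric. After a uniform jitter, such a variable satisfies exactly an integration by parts formula that is close to the Gaussian one, and Stein's equation turns the difference into a total variation bound. No probability mass function is expanded, no tail is estimated, and no limit theorem is quoted.

The tools are classical. Jittering and rounding are used as in Carter \cite{Carter} and \cite{Ouimet}, and a reduction to univariate conditional laws appears for multinomial experiments in \cite{Carter,BCLZ}. Stein's equation is from \cite{Stein}, and its combination with an integration by parts formula to bound total variation follows Cacoullos, Papathanasiou and Utev \cite{CPU}. The recursion \eqref{eq:recursion} below is also known; see \cite{ABP,GR}. The contribution of this note is to observe that these tools fit together to give the whole multivariate result.

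Section~\ref{sec:definitions} fixes the notation, Section~\ref{sec:main} contains the statements, and Section~\ref{sec:proofs} contains their proofs.

\section{Definitions}\label{sec:definitions}

Throughout, $\bb{p}\in N^{-1}\N^d$, $q=1-(p_1+\dots+p_d)>0$ and $1\leq n\leq Nq$. Put
\[
\bb{\rho}=\bb{p}/q,\qquad p_*=\min(p_1,\dots,p_d),\qquad \Sigma_{\bb{p}}=\mathrm{diag}(\bb{\rho})+\bb{\rho}\bb{\rho}^{\top}.
\]
Let $\PP_{N,n,\bb{p}}$ be the law of $\bb{K}$ on $\N_0^d$. Let $\widetilde{\PP}_{N,n,\bb{p}}$ be the law of $\bb{X}=\bb{K}+\bb{U}$, where $\bb{U}$ is uniform on $(-1/2,1/2)^d$ and independent of $\bb{K}$, and let $\widetilde{\QQ}_{n,\bb{p}}$ be the NM law jittered in the same way. The NM law has mean $n\bb{\rho}$ and covariance matrix $n\Sigma_{\bb{p}}$, and $\QQ_{n,\bb{p}}$ denotes the $\mathrm{Normal}_d(n\bb{\rho},n\Sigma_{\bb{p}})$ law.

For positive integers $A,B,m$ with $m\leq A$, write $\IH(A,B,m)$ for the law of the number of white balls that precede the $m$-th black ball when $A$ black and $B$ white balls are ordered at random. Counting color patterns gives its probability mass function,
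\begin{equation}\label{eq:pmf}
P(k)=\binom{m-1+k}{k}\binom{A-m+B-k}{B-k}\bigg/\binom{A+B}{B},\qquad 0\leq k\leq B.
\end{equation}

For laws with densities $f_1$ and $f_2$, the total variation distance $\|\cdot\|$ is $\frac12\int|f_1-f_2|$ and the squared Hellinger distance $\HH^2$ is $\int(\sqrt{f_1}-\sqrt{f_2})^2$. The deficiency between experiments $\mathscr{P}=\{\PP_\theta\}$ and $\mathscr{Q}=\{\QQ_\theta\}$ is
\[
\delta(\mathscr{P},\mathscr{Q})=\inf_T\sup_\theta\|T\PP_\theta-\QQ_\theta\|,
\]
where $T$ ranges over Markov kernels. The standard normal density and distribution function are denoted by $\phi$ and $\Phi$.

\begin{remark}
In \cite{Ouimet}, the normal law is described as having the NM mean and covariances, but $\Sigma_{\bb{p}}$ is printed as $\mathrm{diag}(\bb{\rho})-\bb{\rho}\bb{\rho}^{\top}$. The sign is a misprint. The entries of that matrix sum to $(1-q)(2q-1)/q^2$, so it is not a covariance matrix when $q<1/2$. The result of \cite{GenestOuimet} on which \cite{Ouimet} relies has the plus sign used here.
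\end{remark}

\section{Results}\label{sec:main}

A $\mathrm{Normal}(\mu,\sigma^2)$ variable $Z$ satisfies $\EE\{(Z-\mu)g(Z)\}=\EE\{\sigma^2g'(Z)\}$. The first result is the analogous formula for a jittered inverse hypergeometric variable.

\begin{proposition}[Integration by parts]\label{prop:1}
Let $K\sim\IH(A,B,m)$ and $U\sim\mathrm{Uniform}(-1/2,1/2)$ be independent, and set
\[
r=\frac{B}{A},\qquad \mu=\frac{mB}{A+1},\qquad \tau=\frac{(m+K)(B-K)}{A+1}+\Big(\frac12-U\Big)(K-\mu).
\]
Then every Lipschitz function $g:\R\to\R$ satisfies
\begin{equation}\label{eq:ibp}
\EE\{(K-\mu)\,g(K+U)\}=\EE\{\tau\,g'(K+U)\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:moments}
\EE K=\mu,\qquad 0\leq mr-\mu\leq r,\qquad \Var(K)\leq\EE(K-mr)^2\leq mr(1+r).
\end{equation}
\end{proposition}

Applying this formula to each coordinate in turn gives the normal approximation.

\begin{proposition}[Total variation upper bound]\label{prop:2}
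For all $N,n,\bb{p}$ as in Section~\ref{sec:definitions},
\[
\|\widetilde{\PP}_{N,n,\bb{p}}-\QQ_{n,\bb{p}}\|\leq\frac{6d}{\sqrt{np_*}}+\frac{4dn}{Nq}.
\]
\end{proposition}

The main result follows at once. It contains Proposition~3 of \cite{Ouimet}, where it is assumed that $n\leq Nb/2$ and $N\geq n^3/d$.

\begin{proposition}[Deficiency upper bounds]\label{prop:3}
Let $b\in(0,1)$ and $n\leq Nb$, and suppose that
\[
\Theta_b=\{\bb{p}\in N^{-1}\N^d:\min(p_1,\dots,p_d,q)\geq b\}
\]
is not empty. Then the experiments $\mathscr{P}_b=\{\PP_{N,n,\bb{p}}\}_{\bb{p}\in\Theta_b}$ and $\mathscr{Q}_b=\{\QQ_{n,\bb{p}}\}_{\bb{p}\in\Theta_b}$ satisfy
\[
\max\{\delta(\mathscr{P}_b,\mathscr{Q}_b),\delta(\mathscr{Q}_b,\mathscr{P}_b)\}\leq\frac{6d}{\sqrt{nb}}+\frac{4dn}{Nb}.
\]
If $N\geq n^{3/2}$, and in particular if $N\geq n^3/d$, the right-hand side is at most $(10/b)\,d/\sqrt{n}$.
\end{proposition}

Thus, for fixed $b$, the two experiments are asymptotically equivalent as soon as $n\to\infty$ and $n/N\to0$.

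The rest of this section is not needed for Proposition~\ref{prop:3}. It accounts for the other statements of \cite{Ouimet}. First, the Hellinger bounds of \cite[Proposition~2]{Ouimet} follow from the next result and the triangle inequality.

\begin{proposition}[Hellinger distance upper bounds]\label{prop:4}
For all $N,n,\bb{p}$ as in Section~\ref{sec:definitions},
\[
\HH(\widetilde{\PP}_{N,n,\bb{p}},\QQ_{n,\bb{p}})\leq\frac{28d}{\sqrt{np_*}}+\frac{14dn}{Nq},
\]
and
\[
\HH^2(\widetilde{\PP}_{N,n,\bb{p}},\widetilde{\QQ}_{n,\bb{p}})\leq\frac{2n^2}{Nq^2},\qquad
\HH(\widetilde{\QQ}_{n,\bb{p}},\QQ_{n,\bb{p}})\leq\frac{28d}{\sqrt{np_*}}.
\]
\end{proposition}

\begin{remark}
The local expansion in \cite[Proposition~1]{Ouimet} does not require Stirling's formula either. Write $k_{d+1}=n$, $p_{d+1}=q$ and $k_+=k_1+\dots+k_{d+1}$. The log-ratio of the MIH and NM probabilities of $\bb{k}$ is exactly
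\[
\sum_{i=1}^{d+1}\sum_{\ell=0}^{k_i-1}\log\Big(1-\frac{\ell}{Np_i}\Big)-\sum_{\ell=0}^{k_+-1}\log\Big(1-\frac{\ell}{N}\Big).
\]
The expansion results from inserting $\log(1-x)=-x-x^2/2+\mathcal{O}_\gamma(x^3)$, for $0\leq x\leq\gamma<1$, and summing over $\ell$.
\end{remark}

\begin{remark}
The corollary in \cite{Ouimet} asserts the same rate for the experiments given by the laws $\mathrm{Normal}_d\{n\bb{\rho},n\,\mathrm{diag}(\bb{\rho})\}$ and $\mathrm{Normal}_d(\sqrt{n\bb{\rho}},I_d/4)$. This further assertion fails. Take $d=1$, $b=1/4$, $n=\ell^2$, $N=2n^3$, and the two parameters $p=1/2$ and $p=1/2+1/\ell$, for which $\rho=1$ and $\rho=1+4/\ell+o(1/\ell)$. As $\ell\to\infty$, the total variation distance between the two MIH laws tends to $2\Phi(\sqrt2)-1$, by Proposition~\ref{prop:2}. In either of the above normal experiments, the corresponding distance tends to $2\Phi(2)-1$. Markov kernels do not increase total variation, so the deficiency of $\mathscr{P}_b$ with respect to either experiment is at least $\Phi(2)-\Phi(\sqrt2)-o(1)$.
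\end{remark}

\section{Proofs}\label{sec:proofs}

\begin{proof}[\bf Proof of Proposition~\ref{prop:1}]
Let $t(k)=(m+k)(B-k)/(A+1)$, and extend $P$ by zero outside $\{0,\dots,B\}$. By \eqref{eq:pmf}, every integer $k$ satisfies
\begin{equation}\label{eq:recursion}
t(k-1)P(k-1)=\frac{k(A+B+1-m-k)}{A+1}\,P(k)=\{t(k)+k-\mu\}P(k).
\end{equation}
This says that the compactly supported, piecewise linear function
\[
F(k+u)=\{t(k)+(\tfrac12-u)(k-\mu)\}P(k),\qquad k\in\mathbb{Z},\ -\tfrac12\leq u<\tfrac12,
\]
is continuous. Its slope around $k$ is $-(k-\mu)P(k)$, so \eqref{eq:ibp} is the identity $-\int F'g=\int Fg'$.

Taking $g=1$ gives $\EE K=\mu$, and taking $g(x)=x$ gives $\Var(K)=\EE\,t(K)\leq r(m+\mu)$. Since $mr-\mu=mr/(A+1)$ lies in $[0,r]$,
\[
\EE(K-mr)^2=\Var(K)+(mr-\mu)^2\leq r(m+\mu)+r(mr-\mu)=mr(1+r).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:2}]
Write $\e=(np_*)^{-1/2}$ and $\eta=n/(Nq)$. For $0\leq j\leq d$, set
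\[
S_j=n+K_1+\dots+K_j,\qquad m_j=n(1+\rho_1+\dots+\rho_j).
\]
Let $\MM_j$ be the law of the vector that starts with $X_1,\dots,X_j$ and is completed according to the conditional distribution of $\QQ_{n,\bb{p}}$ given its first $j$ coordinates. Then $\MM_0=\QQ_{n,\bb{p}}$ and $\MM_d=\widetilde{\PP}_{N,n,\bb{p}}$, so it is enough to show that $\|\MM_j-\MM_{j-1}\|\leq6\e+4\eta$. Fix $j\in\{1,\dots,d\}$ and put
\[
A=N(q+p_1+\dots+p_{j-1}),\qquad B=Np_j,\qquad r=B/A,\qquad \sigma^2=rm_j.
\]
Note that $rm_{j-1}=n\rho_j$ and $m_j=(1+r)m_{j-1}$. Since $\rho_j\geq p_*$ and $m_{j-1}\geq n\geq njp_*$,
\begin{equation}\label{eq:sigma}
\sigma^2=n\rho_j+r^2m_{j-1}\geq(1+jr^2)/\e^2.
\end{equation}

\emph{Step 1: the two conditional laws.}
Color black the $A$ objects that are failures or belong to categories $1,\dots,j-1$, and color white the $B$ objects of category $j$. The relative order of the black objects determines $K_1,\dots,K_{j-1}$ and is independent of the black and white pattern. The $n$-th failure is the $S_{j-1}$-th black object. Hence, given $X_1,\dots,X_{j-1}$, the variable $K_j$ has law $\IH(A,B,S_{j-1})$, and $U_j$ is uniform and independent of it. Let $\EE_j$ denote this conditional expectation, and let $\mu$ and $\tau$ be as in Proposition~\ref{prop:1} with $(m,K,U)=(S_{j-1},K_j,U_j)$.

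For $\bb{Z}\sim\QQ_{n,\bb{p}}$, the variable $Y=Z_j-r(n+Z_1+\dots+Z_{j-1})$ is centered, and
\begin{align*}
\Cov(Y,Z_i)&=\rho_i(n\rho_j-rm_{j-1})=0,\qquad i<j,\\
\Var(Y)=\Cov(Y,Z_j)&=n\rho_j(1+\rho_j)-r\rho_j(m_{j-1}-n)=\sigma^2.
\end{align*}
So $Y/\sigma$ is standard normal given $Z_1,\dots,Z_{j-1}$. Accordingly, let $f$ be the conditional density of
\[
W=\{X_j-r(n+X_1+\dots+X_{j-1})\}/\sigma
\]
given $X_1,\dots,X_{j-1}$. The laws $\MM_j$ and $\MM_{j-1}$ differ only in the conditional law of the $j$-th coordinate given the preceding ones, and therefore
\begin{equation}\label{eq:hybrid}
\|\MM_j-\MM_{j-1}\|=\frac12\,\EE\int|f-\phi|.
\end{equation}

\emph{Step 2: Stein's equation.}
Let $h$ be measurable, with $|h|\leq c$ and $\int h\phi=0$. The function
\[
g(x)=\frac1{\phi(x)}\int_{-\infty}^xh\phi=-\frac1{\phi(x)}\int_x^\infty h\phi
\]
solves $g'(x)-xg(x)=h(x)$ almost everywhere, and $|g(x)|\leq c\int_0^\infty e^{-|x|s-s^2/2}\,\rd s$. This gives $|xg(x)|\leq c$ and the standard bounds
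\begin{equation}\label{eq:stein.bounds}
|g|\leq c\sqrt{\pi/2},\qquad |g'|\leq2c.
\end{equation}
Define $D=1-\tau/\sigma^2$ and $R=W-(K_j-\mu)/\sigma$. By \eqref{eq:ibp}, $\EE_j\{(K_j-\mu)g(W)\}=\EE_j\{\tau g'(W)\}/\sigma$, so
\begin{equation}\label{eq:key}
\int hf=\EE_j\{g'(W)-Wg(W)\}=\EE_j\{Dg'(W)-Rg(W)\}.
\end{equation}
Take for $h$ the indicator of $\{f>\phi\}$ minus its mean under $\phi$. Then $c=1$ is admissible and $\int hf=\frac12\int|f-\phi|$, so \eqref{eq:hybrid}--\eqref{eq:key} yield
\begin{equation}\label{eq:tv}
\|\MM_j-\MM_{j-1}\|\leq2\,\EE|D|+2\,\EE|R|.
\end{equation}

\emph{Step 3: the two error terms.}
One has $\sigma R=U_j-r(U_1+\dots+U_{j-1})-(rS_{j-1}-\mu)$. The $U_i$ are centered and independent of each other and of $\bb{K}$, while $0\leq rS_{j-1}-\mu\leq r$ by \eqref{eq:moments}. Hence \eqref{eq:sigma} gives
\begin{equation}\label{eq:R}
\EE R^2\leq(1+jr^2)/\sigma^2\leq\e^2.
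\end{equation}
Next, the definition of $\tau$ can be rewritten as
\[
\frac{\tau}{\sigma^2}=\frac{S_j}{m_j}\Big(1-\frac{K_j}{B}\Big)\Big(1-\frac1{A+1}\Big)+\Big(\frac12-U_j\Big)\frac{K_j-\mu}{\sigma^2}.
\]
All three factors in parentheses lie in $[0,1]$, so
\begin{equation}\label{eq:D}
|D|\leq\frac{|S_j-m_j|}{m_j}+\frac{|K_j-\mu|}{\sigma^2}+\frac{K_j}{B}+\frac1{A+1}.
\end{equation}
Since $S_i-n\sim\IH(Nq,N(p_1+\dots+p_i),n)$, \eqref{eq:moments} gives $\EE S_i\leq m_i$ and $\EE(S_i-m_i)^2\leq m_i^2/n$; both are trivial for $i=0$. Applied conditionally, \eqref{eq:moments} also gives $\EE(K_j-\mu)^2\leq r(1+r)\,\EE S_{j-1}\leq\sigma^2$. The first two terms in \eqref{eq:D} thus have $L^2$ norms at most $n^{-1/2}\leq\e$ and $1/\sigma\leq\e$. The third has mean $n/(Nq+1)\leq\eta$, because $K_j\sim\IH(Nq,B,n)$, and the fourth is at most $1/(Nq)\leq\eta$. Therefore $\EE|D|\leq2\e+2\eta$, and \eqref{eq:tv} and \eqref{eq:R} give $\|\MM_j-\MM_{j-1}\|\leq6\e+4\eta$.
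\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:3}]
Let $T_1$ be the kernel that adds $\bb{U}$, and let $T_2$ send each point of $\R^d$ to the nearest point of $\N_0^d$, with a fixed rule for ties. Neither depends on $\bb{p}$, and
\[
T_1\PP_{N,n,\bb{p}}=\widetilde{\PP}_{N,n,\bb{p}},\qquad T_2\widetilde{\PP}_{N,n,\bb{p}}=\PP_{N,n,\bb{p}}.
\]
As $T_2$ does not increase total variation, both deficiencies are at most $\sup_{\bb{p}\in\Theta_b}\|\widetilde{\PP}_{N,n,\bb{p}}-\QQ_{n,\bb{p}}\|$. The first claim now follows from Proposition~\ref{prop:2} and $p_*,q\geq b$. If $N\geq n^{3/2}$, then $n/N\leq n^{-1/2}$, which gives the second claim. Finally, every category contains an object, so $N>d$. Thus $N\geq n^3/d$ implies $N^2\geq n^3$.
\end{proof}

The main result is now proved. Only the complementary Hellinger bounds remain.

\begin{proof}[\bf Proof of Proposition~\ref{prop:4}]
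The first bound comes from another choice of $h$ in \eqref{eq:key}; for a different way of bounding Hellinger distances by Stein's method, see \cite{AM}. Keep the notation of the proof of Proposition~\ref{prop:2}, and set
\[
\psi=\frac{f-\phi}{f+\phi},\qquad h=\psi-\int\psi\phi,\qquad \Lambda=\int hf=\int\psi^2(f+\phi)\geq\int(\sqrt f-\sqrt\phi)^2.
\]
Here $|h|\leq2$, so $G=g^2+(g')^2\leq23$ by \eqref{eq:stein.bounds}. Expanding $h^2=(g'-xg)^2$ and integrating the cross term by parts shows that $\int G\phi=\int h^2\phi\leq\int\psi^2\phi\leq\Lambda$. Since $f\leq2\phi+2(\sqrt f-\sqrt\phi)^2$, it follows that $\int Gf\leq48\Lambda$. By \eqref{eq:key} and the Cauchy--Schwarz inequality, $\Lambda^2\leq48\Lambda\,\EE_j(D^2+R^2)$. Hence, as in \eqref{eq:hybrid},
\[
\HH^2(\MM_j,\MM_{j-1})=\EE\int(\sqrt f-\sqrt\phi)^2\leq48\,\EE(D^2+R^2).
\]
By \eqref{eq:moments}, the $L^2$ norm of $K_j/B$ is at most
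\[
\frac{n\rho_j+\sqrt{n\rho_j(1+\rho_j)}}{B}\leq\eta(1+\e)\leq\eta+\e,
\]
so that of $D$ is at most $3\e+2\eta$, by \eqref{eq:D}. Together with \eqref{eq:R}, this gives $\HH(\MM_j,\MM_{j-1})\leq7(4\e+2\eta)$. Summing over $j$ proves the first bound.

The second bound uses the birthday argument of Freedman \cite{Freedman}. Draw objects uniformly with replacement, and let $L$ be the time of the $n$-th failure, so that $\EE L=n/q$ and $\Var(L)\leq n/q^2$. The counts at time $L$ are NM. Deleting repeated objects from the sequence of draws leaves a uniformly random order of the population, and hence defines an MIH vector. The two vectors agree unless an object is repeated by time $L$. The event $\{L\geq\ell\}$ depends only on the first $\ell-1$ draws, so
\[
\|\widetilde{\PP}_{N,n,\bb{p}}-\widetilde{\QQ}_{n,\bb{p}}\|\leq\sum_{\ell\geq1}\PP(L\geq\ell)\,\frac{\ell-1}{N}\leq\frac{\EE L^2}{2N}\leq\frac{n^2}{Nq^2}.
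\]
The second bound follows because $\HH^2$ is at most twice the total variation distance.

For the third bound, combine the first two by the triangle inequality, and let the population size tend to infinity through multiples of $N$, with $n$ and $\bb{p}$ fixed.
\end{proof}

\end{document}
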